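# The Price of a Scalar Residual in Active Estimation of Multiplicative Faults

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gleizer, Mohajerin Esfahani and Keviczky estimate $m$ multiplicative faults by regression on one scalar residual. If the plant has $b$ independent parity relations, a polynomial filter of some degree $\delta$ must merge them into one. We study the worst-case cost of this step for the first-order, discrete-time fault model with whitened noise, when the filter and a unit-power periodic input are both optimized. The faults can be separated in every estimable plant if and only if $\delta\ge m-\lceil m/b\rceil$. A uniformly positive fraction of the E-optimal information can be retained if and only if $\delta$ reaches a second threshold. This threshold is $m-\lceil m/(2b-1)\rceil$, or one less in an explicit exceptional case. The worst-case fraction never exceeds $1/\min(b,m)$, and it equals this value for $\delta\ge m^2+m-1$. If $b\to\infty$, $b=o(m)$ and $\delta/m\to\alpha>4$, it is asymptotic to $(1-\alpha^{-1/2})^2/b$.

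## 1 Introduction

Model-based diagnosis starts from parity relations, which are combinations of measured signals that vanish in a healthy, noise-free plant. A plant with several sensors usually has several such relations. To detect a single additive fault, any one relation that is sensitive to it is enough. The method of [1], which extends [2], asks much more of one relation. It regresses a scalar residual on $m$ filtered signals to estimate $m$ multiplicative faults simultaneously, and it designs a periodic input to maximize the smallest singular value of the regressor. The residual must satisfy a rank condition. In [1] it is found by random search, and a count of columns suggests that the condition is rarely violated. Two questions remain: how large must the degree of the residual be, and how much information does a single residual discard?

Parity relations go back to [3], and residual generators of minimal order are treated in [4], [5]. Input design for detecting parametric faults remains an active subject [6]. We know of no sharp bounds, in these works or elsewhere, on the degree or information loss of one residual that must estimate many multiplicative faults.

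The closest quantitative results concern experiment design with few measurements. The barrier method of [7], extended to matrix summands in [8], selects $O(m/\epsilon^2)$ measurements that approximate a given information matrix. Design versions appear in [9], and [10] shows that this order is necessary for E-optimality. Those lower bounds do not transfer directly to filters, since a filter of low degree still measures at every frequency. The upper bounds also miss the correct constant here, because one frequency can carry two real measurements.

Our results concern the first-order model (2) below. The worst case is taken over estimable plants of any order and with any number of inputs.

1. **Degree needed to separate the faults.** The exact worst-case degree is $m-\lceil m/b\rceil$ (Theorem 3.1). In particular, the column count of [1] is not sufficient.

2. **Degree needed for uniform accuracy.** There is a second exact threshold (Theorem 3.2). Between the two thresholds every plant admits a valid residual, but the best one can be arbitrarily less informative than the data. For $b=2$, the thresholds are $\lfloor m/2\rfloor$ and $\lfloor 2m/3\rfloor$.

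3. **Information retained.**

   **3a. Ceiling.** With unlimited degree, the worst-case fraction is exactly $1/\min(b,m)$ (Theorem 4.1). This part uses standard arguments.

   **3b. Trade-off with the degree.** For $b\to\infty$, $b=o(m)$ and $\delta/m\to\alpha>4$, the worst-case fraction divided by this ceiling tends to the Marchenko–Pastur edge $(1-\alpha^{-1/2})^2$ (Theorem 4.2). For $1<\alpha\le4$ we prove this only as an upper bound.

Section 2 sets up the model. Sections 3 and 4 state the results on degree and on information. Section 5 works through an example, and Section 6 lists open questions. The proofs are collected in Section 7.

**Mathematical notation.** The forward shift is $q$ and the imaginary unit is $\mathrm j$. We write $A^*$ for the conjugate transpose, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The semidefinite order is $\succeq$, and $a_+=\max(a,0)$.

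## 2 Preliminaries and problem formulation

### 2.1 System model

In discrete time, the model of [1] is

$$\Big(H(q)+\sum_i f_iH_i'(q)\Big)\xi+\Big(L(q)+\sum_i f_iL_i'(q)\Big)z+W(q)w=0. \tag{1}$$

Here $\xi$ is latent, $z=(y,u)$ is measured, $w$ is white noise and $f\in\mathbb R^m$ is the fault. A residual has the form $d(q)^{-1}N(q)L(q)z$, where the polynomial row $N$ satisfies $NH=0$.

Let $b$ be the dimension of the left null space of $H$. Suppose that the noise in a basis of this space has a nonsingular spectrum on the unit circle. Spectral factorization then gives $b$ residuals whose noise is white with identity covariance. As in [1, Sec. 4], we keep the terms of first order in $f$ and evaluate the regressors on nominal, disturbance-free trajectories. Reusing $w$ for the whitened noise, we obtain

$$\rho=\sum_{i=1}^m f_iA_i(q)u+w,\qquad \rho(t)\in\mathbb R^b. \tag{2}$$

All our results are statements about (2).

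**Definition 2.1 (Plant).** A *plant* is a tuple $A=(A_1,\dots,A_m)$ of stable, proper, real rational $b\times n_u$ matrices. It is *estimable* if the $A_i$ are linearly independent over $\mathbb R$.

**Remark 2.1 (Exact realization).** Write $A_i=B_i/a$ with a stable scalar denominator $a$. The equation

$$a(q)(y-w)=\sum_i f_iB_i(q)u \tag{3}$$

is an instance of (1) without latent variables, and it satisfies (2) exactly with $\rho=y$. Thus our examples involve no linearization error. They fall under the unbiased case [1, Cor. 3.1].

### 2.2 Combiners and information matrices

A *combiner* is a nonzero row $v\in\mathbb R[q]^{1\times b}$. It produces the scalar residual $d(q)^{-1}v(q)\rho$. Up to a scalar filter, every residual arises in this way, and for (3) we have literally $N=v$.

We cancel common factors of the entries of $v$. Its *direction*

$$x_v(\omega)=v(e^{\mathrm j\omega})/|v(e^{\mathrm j\omega})|$$

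is then defined and continuous at all frequencies. The phase of a direction will play no role.

An *input* is a finite sum

$$u(t)=\sqrt2\sum_k\sqrt{p_k}\,\operatorname{Re}(c_ke^{\mathrm j\omega_kt}),$$

where $p$ is a probability vector, the $c_k\in\mathbb C^{n_u}$ are unit vectors, and the $\omega_k\in(0,\pi)$ are distinct rational multiples of $\pi$. Such a signal is periodic and has unit power. Lines at $0$ and $\pi$ are limits of these, so admitting them would not change any supremum below.

Put

$$E(\omega,c)=\begin{bmatrix}A_1(e^{\mathrm j\omega})c&\cdots&A_m(e^{\mathrm j\omega})c\end{bmatrix},\qquad E_k=E(\omega_k,c_k).$$

For a unit row $x\in\mathbb C^{1\times b}$, we call $\Gamma(E,x)=\operatorname{Re}(E^*x^*xE)$ an *atom*. Define

$$Q(u)=\sum_kp_k\operatorname{Re}(E_k^*E_k),\qquad Q_v(u)=\sum_kp_k\,\Gamma\big(E_k,x_v(\omega_k)\big). \tag{4}$$

Under Gaussian noise, these are the asymptotic Fisher information matrices per sample of $\rho$ and of the scalar residual. If $d$ is the stable spectral factor of $|v|^2$, the residual noise is white. Then $Q_v(u)$ is the normalized regressor Gram matrix whose smallest eigenvalue is maximized in [1, Def. 4.1]. No other choice of $d$ increases the Fisher information.

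### 2.3 Problem statement

For an estimable plant, define its *efficiency* at degree $\delta$, and the worst-case efficiency, by

$$\operatorname{eff}_\delta(A)=\frac{\sup_{\deg v\le\delta}\ \sup_u\lambda_{\min}(Q_v(u))}{\sup_u\lambda_{\min}(Q(u))},\qquad \eta(m,b,\delta)=\inf_A\operatorname{eff}_\delta(A).$$

Thus $1/\operatorname{eff}_\delta(A)$ is the factor by which the best experiment must be lengthened when only one residual is used.

**Problem 2.1 (Separation).** For which $\delta$ is $\operatorname{eff}_\delta(A)>0$ for every estimable plant?

**Problem 2.2 (Uniform accuracy).** For which $\delta$ is $\eta(m,b,\delta)>0$?

**Problem 2.3 (Trade-off).** How does $\eta(m,b,\delta)$ grow with $\delta$?

## 3 Degree of the residual generator

### 3.1 Separating the faults

**Theorem 3.1 (Separation threshold).** *Every estimable plant with $m$ faults and $b$ parity relations satisfies $\operatorname{eff}_\delta(A)>0$ if and only if*

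$$\delta\ \ge\ \delta_{\rm sep}:=m-\lceil m/b\rceil.$$

*Proof:* See Section 7.2. ■

The extremal plant has one input. Its sensitivities $A_i$ are the first $m$ terms of

$$e_1,\dots,e_b,\quad q^{-1}e_1,\dots,q^{-1}e_b,\quad q^{-2}e_1,\dots \tag{5}$$

**Remark 3.1 (The column count).** In [1, Sec. 3.1], failure of the rank condition is considered unlikely once the coefficient matrix of the regressor generator has more than $m$ columns. For (5), that matrix has at least $(b+1)\lceil m/b\rceil>m$ columns. Nevertheless, every residual of degree below $\delta_{\rm sep}$ violates the rank condition.

### 3.2 Retaining a uniform share of the information

Write $m=J(2b-1)+m_0$ with $1\le m_0\le 2b-1$, so that $J+1=\lceil m/(2b-1)\rceil$. Define

$$\delta_{\rm unif}:=\begin{cases}m-J-2,&\text{if $m_0$ is even and $m_0>b$,}\\ m-J-1,&\text{otherwise.}\end{cases}$$

**Theorem 3.2 (Uniform threshold).** *For all $m,b\ge1$, we have $\eta(m,b,\delta)>0$ if and only if $\delta\ge\delta_{\rm unif}$.*

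*Proof:* See Section 7.3. ■

The gap between the thresholds comes from lightly damped modes. Suppose that $2b-1$ faults are visible only near one resonance. Each direction of the combiner supplies two real measurements, so the combiner must visit $b$ independent directions within a narrow band. Every direction after the first costs one degree at the resonance and one at its conjugate. This makes $2b-2$ degrees for $2b-1$ faults. Theorem 3.2 shows that no interaction between faults, inputs or frequency scales is more expensive per fault.

## 4 Information retained by a scalar residual

### 4.1 The ceiling

**Theorem 4.1 (Ceiling and an explicit guarantee).** *Let $\beta=\min(b,m)$. Then $\eta(m,b,\delta)\le1/\beta$ for every $\delta$, with equality for $\delta\ge m^2+m-1$. If $n=\lceil\delta/2\rceil>m$, then*

$$\eta(m,b,\delta)\ge\frac1\beta\Big(1-\sqrt{m/n}\Big)^2. \tag{6}$$

*Proof:* See Section 7.4. ■

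The ceiling follows from a trace bound of the kind familiar from incompatible measurements [11]. Inequality (6) is an application of [7], [8]. It pays two degrees for each atom but credits the atom with only one real measurement. The next result removes this loss.

### 4.2 The trade-off between degree and information

**Theorem 4.2 (Asymptotic trade-off).** *Let $m\to\infty$ with $b=o(m)$ and $\delta/m\to\alpha\in(0,\infty)$.*

1. *If $b\to\infty$, then $\limsup b\,\eta(m,b,\delta)\le(1-\alpha^{-1/2})_+^2$.*
2. *If $b\to\infty$ and $\alpha>4$, then $\lim b\,\eta(m,b,\delta)=(1-\alpha^{-1/2})^2$.*
3. *If $b\ge2$ is fixed and $\alpha\ge1$, then $\limsup b\,\eta(m,b,\delta)\le1-\frac1{13}\alpha^{-1/2}$.*

*Proof:* See Sections 7.5 and 7.6. ■

In the regime of item 2, reaching half of the ceiling requires a degree of about $11.7m$. Reaching 90% requires about $380m$. Item 3 and (6) show that the relative deficit is of order $\alpha^{-1/2}$ even with only two parity relations.

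The lower bounds on $\eta$ in this section hold in the semidefinite order. For every input $u$ with $Q(u)\succ0$, the proofs construct $v$ and $u'$ such that $Q_v(u')$ dominates the stated multiple of $Q(u)$, up to an arbitrarily small error.

## 5 An example

Consider two sensors, three faults and one resonance. With $r=1-\varepsilon$, let

$$y_1=\frac{2\varepsilon(f_1q^2-rf_2q)}{q^2+r^2}\,u+w_1,\qquad y_2=\frac{2\varepsilon f_3q^2}{q^2+r^2}\,u+w_2.$$

This is the plant (7) of Section 7.1, with $K=1$, $\omega_1=\pi/2$, $E_0=0$ and

$$E_1=\begin{bmatrix}1&\mathrm j&0\\0&0&1\end{bmatrix}.$$

As $\varepsilon\to0$, the optimal information of the two sensors tends to $1$.

Here $\delta_{\rm sep}=1$ and $\delta_{\rm unif}=2$. The combiner $[\,1\ \ q\,]$ separates the faults, but $\operatorname{eff}_1\to0$ by the proof of Lemma 7.3. Now take $v=[\,q^2+1\ \ \tau\,]$ with $\tau$ sufficiently small. It selects sensor 2 at $\pi/2$ and sensor 1 at a nearby frequency. Splitting the power between these two lines gives an efficiency arbitrarily close to $1/2$ as $\varepsilon\to0$.

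The notch must narrow together with the resonance. For any *fixed* combiner, the direction is asymptotically constant across the resonance. Every limit of $Q_v(u)$ then has rank at most two, however $u$ is chosen.

This has a consequence for the random search in [1, Sec. 3.1], whose candidates for this plant do not depend on $\varepsilon$. At every fixed degree and every fixed number of draws, the efficiency of the selected residual tends to zero, even after optimal input design.

## 6 Conclusion

A scalar residual suffices to estimate many multiplicative faults, but separation and uniform accuracy require different degrees. In the worst case, neither filter design nor input design can avoid a loss by the factor $\min(b,m)$. Any improvement beyond that factor requires a change of architecture, such as using several residuals.

Two quantitative questions remain open. We have not determined the limit in Theorem 4.2 for $1<\alpha\le4$, or for fixed $b$. Also, our proof that $\eta>0$ at $\delta_{\rm unif}$ uses compactness and gives no explicit constant.

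## 7 Technical proofs

### 7.1 What a combiner can and cannot do

The first lemma is elementary vector interpolation; see [12] for the general theory.

**Lemma 7.1 (Synthesis).** *Let $S=\sum_lw_l\,\Gamma(E(\omega_l,c_l),x_l)$ be a finite convex combination of atoms with $\omega_l\in(0,\pi)$.*

*(a) If the sum has $n$ terms, then $S$ is a limit of matrices $Q_v(u)$ with $\deg v\le2n-1$.*

*(b) Suppose $v_0$ is a combiner of degree at most $s$, and $x_l=x_{v_0}(\omega_l)$ for all but $n$ terms. Then $S$ is such a limit with $\deg v\le s+2n$.*

*Proof:* By continuity, we may perturb the frequencies to distinct rational multiples of $\pi$. In (b), the directions tied to $v_0$ move with them. For the $n$ unconstrained terms, Lagrange interpolation at the points $e^{\pm\mathrm j\omega_l}$ gives a real row $\ell$ of degree at most $2n-1$ with $\ell(e^{\mathrm j\omega_l})=x_l$. This proves (a).

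For (b), let $\chi=\prod(q^2-2q\cos\omega_l+1)$, with the product over the same $n$ terms. The row $\chi v_0+\tau\ell$ has direction $x_l$ at these frequencies. At the remaining frequencies its direction tends, up to phase, to that of $v_0$ as $\tau\to0$. ■

The converse is an elementary form of the bubbling of rational curves. Fix $\omega_0=0$ and distinct $\omega_1,\dots,\omega_K\in(0,\pi)$, and put $\zeta_k=e^{\mathrm j\omega_k}$.

**Lemma 7.2 (Local rank costs degree).** *Let $v_\nu$ be combiners of degree at most $\delta$, and let $r_\nu\to0$. Along a subsequence, there are integers $e_k\ge0$ with*

$$e_0+2\sum_{k\ge1}e_k\le\delta,$$

*and subspaces $W_{k,\nu}\subset\mathbb C^{1\times b}$ of dimension at most $e_k+1$, such that*

$$\sup_{|\omega-\omega_k|\le r_\nu}\operatorname{dist}\big(x_{v_\nu}(\omega),W_{k,\nu}\big)\to0.$$

*The subspaces $W_{0,\nu}$ are spanned by real vectors.*

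*Proof:* Normalize the coefficients and pass to a subsequence with $v_\nu\to v_\infty\ne0$. Assume that the first entry of $v_\infty$ is nonzero, and let $e_k$ be its order of vanishing at $\zeta_k$. This entry is a real polynomial of degree at most $\delta$, which gives the bound on the $e_k$.

Fix $k$. For large $\nu$, the first entry of $v_\nu$ has exactly $e_k$ zeros near $\zeta_k$, and they tend to $\zeta_k$. Let $a_\nu$ be the monic polynomial with these zeros. Divide entrywise:

$$v_\nu=a_\nu h_\nu+g_\nu,\qquad \deg g_\nu<e_k.$$

The rows $h_\nu$ converge, and the first entry of their limit is nonzero at $\zeta_k$. The first entry of $g_\nu$ is zero. Hence $|v_\nu(\zeta)|\ge c|a_\nu(\zeta)|$ near $\zeta_k$, for some $c>0$ independent of $\nu$.

Let $W_{k,\nu}$ be spanned by $h_\nu(\zeta_k)$ and the $e_k$ coefficients of $g_\nu$. Then

$$\operatorname{dist}(v_\nu(\zeta),W_{k,\nu})\le|a_\nu(\zeta)|\,|h_\nu(\zeta)-h_\nu(\zeta_k)|\le C|\zeta-\zeta_k|\,|v_\nu(\zeta)|.$$

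For $k=0$, all these polynomials are real. ■

Call a tuple $(X_0,\dots,X_K)$ of positive semidefinite Hermitian $b\times b$ matrices *admissible* if $X_0$ is real, $\sum_k\operatorname{tr}X_k\le1$, and

$$(\operatorname{rank}X_0-1)_++2\sum_{k\ge1}(\operatorname{rank}X_k-1)_+\le\delta.$$

**Lemma 7.3 (Resonant plants).** *Let $E_0\in\mathbb R^{b\times m}$ and $E_1,\dots,E_K\in\mathbb C^{b\times m}$. Suppose that $Q^\circ=\sum_kp_k\operatorname{Re}(E_k^*E_k)\succ0$ for a probability vector $p$. Then*

$$\eta(m,b,\delta)\le\frac{1}{\lambda_{\min}(Q^\circ)}\ \sup_{X\text{ admissible}}\lambda_{\min}\Big(\sum_k\operatorname{Re}(E_k^*X_kE_k)\Big).$$

*Proof:* Let $g_k(q)=\varepsilon q/(q-(1-\varepsilon)\zeta_k)$, and let $\bar g_k$ have the conjugate coefficients. Take the single-input plant whose sensitivities are the columns of

$$A^\varepsilon=g_0E_0+\sum_{k\ge1}(g_kE_k+\bar g_k\bar E_k). \tag{7}$$

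On the unit circle, $|g_k|\le1$, $g_k(\zeta_k)=1$ and $|g_k(\zeta)|=O(\varepsilon/|\zeta-\zeta_k|)$. So $A^\varepsilon=g_kE_k+O(\varepsilon)$ in the window $|\omega-\omega_k|\le\sqrt\varepsilon$, and $A^\varepsilon=O(\sqrt\varepsilon)$ outside all windows.

Placing power $p_k$ at, or arbitrarily near, $\omega_k$ gives $Q(u)=Q^\circ+o(1)$. In particular, the plant is estimable for small $\varepsilon$.

For any combiner and any input, uniformly,

$$Q_v(u)=\sum_k\operatorname{Re}(E_k^*X_k^\varepsilon E_k)+o(1).$$

Here $X_k^\varepsilon$ is the sum of $|g_k|^2x_v^*x_v$ over the input lines in window $k$, weighted by their powers. The total trace is at most one. Since $E_0$ is real, we may replace $X_0^\varepsilon$ by its real part.

Choose nearly optimal combiners and inputs as $\varepsilon\to0$, and pass to a convergent subsequence. By Lemma 7.2, the limit of $(X_k^\varepsilon)$ is admissible. ■

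### 7.2 Proof of Theorem 3.1

For a given $v$, the common kernel of all its atoms consists of the $f$ with $v\sum_i f_iA_i=0$. Thus some input has $Q_v(u)\succ0$ if and only if the rows $vA_i$ are linearly independent over $\mathbb R$.

**Necessity.** For the plant (5), all the $vA_i$ lie in the span of the powers $q^l$ with $1-\lceil m/b\rceil\le l\le\delta$. Independence therefore requires $m\le\delta+\lceil m/b\rceil$.

**Sufficiency.** Clear denominators in the $A_i$. Then multiply them on the right by $(1,q^D,q^{2D},\dots)^\top$, where $D$ exceeds their degrees. This preserves independence and gives an $m$-dimensional space $V\subset\mathbb R[q]^b$. It suffices to find a combiner that is injective on $V$.

Let $V_k$ consist of the elements of $V$ whose first $k$ entries vanish. Let $U_k$ be the space of $k$th entries of $V_{k-1}$, and put $m_k=\dim U_k$. Then $\sum_km_k=m$.

Choose $t\in\mathbb R$ at which the Wronskian of every nonzero $U_k$ is nonzero. Each such $U_k$ has a basis with vanishing orders $0,\dots,m_k-1$ at $t$. Lift these bases to elements $a^{k,l}\in V_{k-1}$. Together they form a basis of $V$.

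Partition $\{0,\dots,m-1\}$ into intervals of lengths $m_k$, with a longest interval last. Let $s_k$ be the left endpoint of interval $k$, and set $s_k=0$ if $m_k=0$. Then

$$\max_ks_k=m-\max_km_k\le\delta_{\rm sep}.$$

Take $v_k=\tau^k(q-t)^{s_k}$ as the $k$th entry of $v$. As $\tau\to0$, the polynomial $\tau^{-k}va^{k,l}$ tends to a polynomial vanishing to order exactly $s_k+l$ at $t$. These $m$ orders are distinct, so the limits are independent. Independence persists for small $\tau\ne0$. ■

### 7.3 Proof of Theorem 3.2

**Necessity.** We split the faults into groups and assign one frequency to each group. Each $E_k$ is chosen to be injective, as a real-linear map, on its own group and zero on the others. Then $Q^\circ\succ0$ in Lemma 7.3.

Consider a group of odd size $s\le2b-1$ at a frequency in $(0,\pi)$. Positive definite information requires $2\operatorname{rank}X_k\ge s$, which uses at least $s-1$ of the budget $\delta$. A group of size $s\le b$ at frequency zero requires $\operatorname{rank}X_0\ge s$, which also uses at least $s-1$.

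Take $J$ groups of size $2b-1$, and place the remaining $m_0$ faults as follows.

- If $m_0$ is odd, use one more group.
- If $m_0$ is even and $m_0\le b$, use one group at frequency zero.
- Otherwise, use two groups of sizes $m_0-1$ and $1$.

In each case the required budget is $\delta_{\rm unif}$. For smaller $\delta$, Lemma 7.3 gives $\eta=0$.

**Sufficiency.** Suppose that a sequence of plants, indexed by $\nu$, has $\operatorname{eff}_{\delta_{\rm unif}}\to0$.

*Step 1: normalization.* For each plant, choose an input attaining at least half of the optimal $\lambda_{\min}(Q)$. By Carathéodory's theorem, we may assume that it has $K=m(m+1)/2+1$ lines, some possibly of zero power. Denote their frequencies by $\omega_k^\nu$, and put

$$F_k^\nu=\sqrt{p_k}\,E_kQ(u)^{-1/2}.$$

Along a subsequence, $F_k^\nu\to F_k$, and $\sum_k\operatorname{Re}(F_k^*F_k)=I$.

Define $V_0=\mathbb R^m$, $V_k=V_{k-1}\cap\ker F_k$ and $\mathcal L_k=F_kV_{k-1}$. Then $V_K=\{0\}$. The real dimensions $d_k=\dim\mathcal L_k\le2b$ sum to $m$. We ignore the indices with $d_k=0$.

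Suppose we choose, for each $k$, rows that jointly annihilate no nonzero element of $\mathcal L_k$. Then the corresponding atoms of the $F_k$ have a positive definite sum. Indeed, every $f\ne0$ belongs to $V_{k-1}\setminus V_k$ for some $k$, and then $F_kf$ is a nonzero element of $\mathcal L_k$.

*Step 2: three linear-algebra facts.* Let $\mathcal L\subset\mathbb C^b$ be a real subspace of dimension $d\ge1$.

- Some real row $x$ satisfies $x\mathcal L\ne\{0\}$.
- If $d\ge2$, some complex row satisfies $x\mathcal L=\mathbb C$. This holds because $\mathcal L$ either contains two complex-independent vectors or is a complex line.
- If $d>b$, some real row satisfies $x\mathcal L=\mathbb C$. This holds because $\mathcal L\cap\mathrm j\mathcal L\neq\{0\}$, so $\mathcal L$ contains a complex line.

*Step 3: a base combiner.* Call $k$ *special* if $d_k$ is even and $d_k\le b$. For each special $k$, put

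$$\varphi_k^\nu(q)=\frac{q-a_k^\nu}{1-a_k^\nu q},\qquad a_k^\nu=\tan\Big(\frac\pi4-\frac{\omega_k^\nu}2\Big).$$

This real function has modulus one on the unit circle and equals $\mathrm j$ at frequency $\omega_k^\nu$. Pass to a subsequence along which all its values at the $K$ frequencies converge. For fixed real rows $x_0$ and $x_k$, consider

$$v_0^\nu=x_0+\sum_{k\text{ special}}x_k\varphi_k^\nu.$$

After clearing denominators, its degree is at most the number of special indices.

Let $x^{(k)}$ be the limit of $v_0^\nu$ at line $k$. We require $x^{(k)}\mathcal L_k\ne\{0\}$ when $d_k$ is odd, and $x^{(k)}\mathcal L_k=\mathbb C$ when $d_k$ is even. Each requirement is the nonvanishing of a real polynomial in the chosen rows.

By Step 2, none of these polynomials is identically zero. For a nonspecial index, use $x_0$ alone. For a special index $k$, use $x_0+\mathrm jx_k$ and set the other rows to zero. Hence a generic choice meets all the requirements simultaneously.

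*Step 4: additional directions.* Apply Step 2 repeatedly to the part of $\mathcal L_k$ annihilated by the rows chosen so far. We need at most $(d_k-1)/2$ further rows for odd $d_k$, and at most $(d_k-2)/2$ for even $d_k$.

By Lemma 7.1(b), each further row costs two degrees. The total degree is thus at most $m-\sum_k\sigma(d_k)$, where

$$\sigma(d)=\begin{cases}2,&\text{if $d$ is even and $d>b$,}\\1,&\text{otherwise.}\end{cases}$$

The deficits $(2b-1)\sigma(d_k)-d_k$ are nonnegative. Therefore $\sum_k\sigma(d_k)\ge J+1$.

Suppose that $m_0$ is even, $m_0>b$, and equality holds. The total deficit is then $2b-1-m_0$, which is odd and smaller than $b-1$. Odd $d_k$ have even deficits, so some $d_k$ is even. But every even $d_k$ has deficit at least $b-1$, a contradiction. So in this case $\sum_k\sigma(d_k)\ge J+2$. In all cases the degree is at most $\delta_{\rm unif}$.

Finally, give weight $p_k/(m+1)$ to each of the at most $m+1$ atoms chosen at line $k$. The total weight is at most one. By Step 1, their weighted sum dominates $cQ(u)$ for some $c>0$ and all large $\nu$. Rescaling the weights and applying Lemma 7.1(b) to each plant bounds its efficiency below by $c/2$. This is a contradiction. ■

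### 7.4 Proof of Theorem 4.1

**Upper bound.** For the plant (5), a multisine with sufficiently many equally weighted frequencies $(2k-1)\pi/(2K)$, $1\le k\le K$, gives $Q(u)=I$. For every $v$ and $u$, the first $\beta$ diagonal entries of $Q_v(u)$ sum to at most one. Hence the efficiency is at most $1/\beta$.

**Attainment.** Fix an input with $Q(u)\succ0$. Each $E_k$ has rank at most $\beta$. So there are $\beta$ orthonormal rows whose atoms sum to $\operatorname{Re}(E_k^*E_k)$, and $Q(u)/\beta$ is a convex combination of atoms.

Minimize the total weight over all nonnegative representations of $Q(u)/\beta$ by these atoms. A basic optimal solution uses at most $m(m+1)/2$ atoms and has total weight at most one. Lemma 7.1(a) gives $\eta\ge1/\beta$ for $\delta\ge m^2+m-1$.

**Proof of (6).** Here and in Section 7.6, we replace $E_k$ by $E_kQ(u)^{-1/2}$, so that $Q(u)=I$.

An atom factors as $\Gamma=XX^\top$ with $X\in\mathbb R^{m\times2}$. For $R\succ0$ and $w>0$, the Woodbury identity gives

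$$\Delta:=\operatorname{tr}R-\operatorname{tr}(R^{-1}+w\Gamma)^{-1}=\operatorname{tr}\big[(w^{-1}I+X^\top RX)^{-1}X^\top R^2X\big].$$

Consequently,

$$\frac{\operatorname{tr}(R^2\Gamma)}{w^{-1}+\|X^\top RX\|}\le\Delta\le2\|R\|. \tag{8}$$

We now follow the lower barrier of [7]. The scaled atoms $G=\beta\Gamma$ have mean $I$. Put $\epsilon=\sqrt{m/n}$ and $w=1/(1-\epsilon)$. Start from $S=0$ and $l=-m/\epsilon$. We maintain the conditions that $P=(S-lI)^{-1}$ is positive definite and $\operatorname{tr}P\le\epsilon$.

Let $R=(S-(l+1)I)^{-1}\succ0$ and $D=\operatorname{tr}(R-P)=\operatorname{tr}(PR)$. By Cauchy–Schwarz,

$$\operatorname{tr}R^2=D+\operatorname{tr}(PR^2)\ge D+D^2.$$

Hence $\operatorname{tr}R^2/D-\operatorname{tr}R\ge1-\epsilon$. By averaging, some $G$ satisfies

$$\operatorname{tr}(R^2G)\ge D\big(w^{-1}+\operatorname{tr}(RG)\big).$$

By (8), replacing $(S,l)$ with $(S+wG,l+1)$ preserves the conditions.

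After $n$ steps, $S\succeq n(1-\epsilon)I$, and the total weight of the unscaled atoms is $\beta n/(1-\epsilon)$. Normalizing and applying Lemma 7.1(a) proves (6). ■

### 7.5 Proof of Theorem 4.2: upper bounds

We use three standard facts.

- **F1** [14]. A standard Gaussian $M\times m$ matrix, $M\ge m$, has all singular values in $[\sqrt M-\sqrt m-t,\ \sqrt M+\sqrt m+t]$ with probability at least $1-2e^{-t^2/2}$.
- **F2** [14]. A $\Lambda_0$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda_0^2)}$.
- **F3** [13]. If $G_n$ is standard Gaussian of size $n\times m$ and $n/m\to\gamma>0$, the empirical spectrum of $G_n^\top G_n/n$ converges in probability to a law whose support begins at $(1-\gamma^{-1/2})_+^2$.

Applying F2 to spectral statistics is an idea from [15].

Fix $\Lambda>1$ and put $K=\lceil\Lambda m/(2b)\rceil$. In Lemma 7.3, take $E_0=0$. Let the real and imaginary parts of $E_1,\dots,E_K$ have independent standard Gaussian entries, and stack them into $G\in\mathbb R^{2Kb\times m}$. With $p_k=1/K$, fact F1 gives, with probability tending to one,

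$$\lambda_{\min}(Q^\circ)\ge2b\big((1-\Lambda^{-1/2})^2-o(1)\big),\qquad\|G\|\le(\sqrt\Lambda+2)\sqrt m. \tag{9}$$

For an admissible tuple, let $Y$ be half the real representation of $\operatorname{diag}(X_1,\dots,X_K)$. Then

$$\sum_k\operatorname{Re}(E_k^*X_kE_k)=2G^\top YG,\qquad \operatorname{tr}Y\le1,\qquad\operatorname{rank}Y\le n:=2K+\delta.$$

Here $n/m\to\gamma$, where $\gamma=\alpha$ if $b\to\infty$, and $\gamma=\alpha+\Lambda/b$ if $b$ is fixed. We must bound $\lambda_{\min}(G^\top YG)$ simultaneously for all such $Y$.

Fix $\theta\in(0,1)$ and put $s=\lceil\theta m\rceil$. The mean of the $s$ smallest eigenvalues of $S$ is the concave, monotone function

$$F(S)=\min\{\operatorname{tr}(ZS):0\preceq Z\preceq I/s,\ \operatorname{tr}Z=1\}.$$

*Step 1: remove large weights.* Obtain $Y'$ from $Y$ by setting its eigenvalues above $1/(\theta s)$ to zero. At most $\theta s$ eigenvalues are affected, and $Y'$ is still admissible. Interlacing and nonnegativity of the eigenvalues give

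$$\lambda_{\min}(G^\top YG)\le\frac{F(G^\top Y'G)}{1-\theta}. \tag{10}$$

*Step 2: the expectation.* Fix $Y'$. By rotation invariance, $G^\top Y'G$ has the law of $G_n^\top DG_n$, where $D$ is diagonal, nonnegative and of trace at most one. The function $D\mapsto\mathbb E F(G_n^\top DG_n)$ is concave, monotone and invariant under permutations. It is therefore largest at $D=I/n$.

By F3, this maximum tends to the mean $\kappa_\theta$ of the lowest $\theta$-fraction of the limiting law. Expectations converge because $F(S)\le\operatorname{tr}S/m$, which is bounded in $L^2$ here. Moreover, $\kappa_\theta\to(1-\gamma^{-1/2})_+^2$ as $\theta\to0$.

*Step 3: uniformity.* The function

$$\phi_{Y'}(G)=F(G^\top Y'G)^{1/2}=\min_Z\|Y'^{1/2}GZ^{1/2}\|_F$$

is $1/(s\sqrt\theta)$-Lipschitz in $G$. By F2, for fixed $t>0$ it exceeds its mean by $t$ with probability at most $\exp(-t^2\theta s^2/2)$.

The matrices $Y'^{1/2}$ lie in a spectral-norm ball of radius $r=(\theta s)^{-1/2}$ in a real space of dimension $Kb^2$. They have a $tr$-net, chosen among themselves, of size at most $(1+2/t)^{Kb^2}$. Since $Kb^2=O(mb)=o(m^2)$, a union bound covers this net.

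Passing to the nearest net point changes $\phi$ by at most $tr\|G\|$, which is at most $t(\sqrt\Lambda+2)/\theta$ by (9). So, with probability tending to one, all $Y'$ satisfy

$$\phi_{Y'}(G)\le\sqrt{\kappa_\theta}+t+t(\sqrt\Lambda+2)/\theta+o(1).$$

Combine this with (9), (10) and Lemma 7.3. Letting $t\to0$ and then $\theta\to0$ yields

$$\limsup b\,\eta\le\frac{(1-\gamma^{-1/2})_+^2}{(1-\Lambda^{-1/2})^2}. \tag{11}$$

If $b\to\infty$, then $\gamma=\alpha$, and $\Lambda\to\infty$ proves item 1.

If $b\ge2$ is fixed, choose $\Lambda=4\alpha$, so that $\gamma\le3\alpha$. Since $3^{-1/2}-1/2>1/13$, the square root of the right side of (11) is at most $1-\alpha^{-1/2}/13$. This proves item 3. ■

### 7.6 Proof of Theorem 4.2: the matching lower bound

Normalize an input so that $\sum_kp_k\operatorname{Re}(E_k^*E_k)=I$. For $Z\succeq0$, $R\succ0$ and an atom $\Gamma(E_k,x)=XX^\top$, put

$$z=\operatorname{tr}(Z\Gamma),\qquad s=\|X^\top RX\|.$$

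The next lemma is what allows an atom to count as two real measurements.

**Lemma 7.4 (Selection).** *Let $\operatorname{tr}Z=1$, $\operatorname{tr}R<1$ and $0<\mu\le1/2$. Some atom satisfies*

$$(1+4b^{-1/6})\,z\ \ge\ \Big(\frac{1-\mu}{\sqrt b}+\mu\sqrt{2s}\Big)^2. \tag{12}$$

*Proof:* Put $B_k=E_kZE_k^*$, $C_k=E_kRE_k^*$ and $M_k=E_kRE_k^\top$. Computing the eigenvalues of the $2\times2$ matrix $X^\top RX$ gives

$$z=xB_kx^*,\qquad s=\tfrac12\big(xC_kx^*+|xM_kx^\top|\big)\le xC_kx^*.$$

Suppose that (12) fails for every atom. Write $\epsilon=b^{-1/6}$, fix $k$, and choose an orthonormal basis of row eigenvectors of $C_k$.

If an eigenvector has eigenvalue $c>b^{-2/3}$, then

$$(1+4\epsilon)z<c(\epsilon+\sqrt2\mu)^2\le c(\mu+3\epsilon), \tag{13}$$

where we used $2\mu^2\le\mu$.

Let $x_1,\dots,x_{b'}$ be the remaining eigenvectors, if there are any. Let $B',C',M'$ be the compressions of $B_k,C_k,M_k$ to these rows. For a suitable matrix $T$, we have $C'=TT^*$ and $M'=TT^\top$. Therefore

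$$\|M'\|_F\le\|C'\|_F\le\sqrt b\,b^{-2/3}=\epsilon.$$

Take $x=(b')^{-1/2}\sum_le^{\mathrm j\phi_l}x_l$ with independent uniform phases. Then

$$b'\,\mathbb Ez=\operatorname{tr}B',\qquad b'\,\mathbb E(xC_kx^*)=\operatorname{tr}C',\qquad b'\,\mathbb E|xM_kx^\top|\le\sqrt2\|M'\|_F.$$

The last bound follows by computing the second moment.

By convexity of the square, the right side of (12) is at most $(1-\mu)/b+2\mu s$. Averaging the failed inequality over the phases gives

$$(1+4\epsilon)\operatorname{tr}B'\le1-\mu+\mu\operatorname{tr}C'+\epsilon.$$

Add (13) for the large eigenvalues, and then average with weights $p_k$. Since $\sum_kp_k\operatorname{tr}B_k=1$ and $\sum_kp_k\operatorname{tr}C_k=\operatorname{tr}R<1$, we obtain

$$1+4\epsilon\le1-\mu+(\mu+3\epsilon)\operatorname{tr}R+\epsilon<1+4\epsilon.$$

This is a contradiction. ■

We use this lemma within a smoothed version of the barrier of [7]. Since $\alpha>4$, we can fix $\mu\in(\alpha^{-1/2},1/2]$ and $\kappa>0$ with $\alpha\mu^2>1+2\kappa$. Define

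$$h(t)=\kappa m\big(t+e^{(t-1)/\kappa}\big),\qquad \Psi(S)=\max_{l<\lambda_{\min}(S)}\Big[l-h\big(\operatorname{tr}(S-lI)^{-1}\big)\Big].$$

The maximum exists, because the expression tends to $-\infty$ at both ends of the interval. Also $\Psi(S)\le\lambda_{\min}(S)$. Taking $l=-m$ gives $\Psi(0)\ge-(1+2\kappa)m$.

At a maximizer, let $R=(S-lI)^{-1}$ and $t=\operatorname{tr}R$. Stationarity says that $Z=h'(t)R^2$ has trace one. Since $\operatorname{tr}R^2\ge t^2/m$, and $h'>m$ on $[1,\infty)$, it follows that $t<1$. Since $h'\ge\kappa m$, it also follows that $\|R\|\le(\kappa m)^{-1/2}$.

Now add $w\Gamma$ to $S$ while keeping $l$ fixed. With $\Delta$ as in (8),

$$\Psi(S+w\Gamma)-\Psi(S)\ge h(t)-h(t-\Delta)\ge e^{-\Delta/\kappa}h'(t)\Delta\ge\vartheta_m\frac{wz}{1+ws}, \tag{14}$$

where $\vartheta_m=\exp(-2\kappa^{-3/2}m^{-1/2})\to1$.

Choose the atom given by Lemma 7.4. It is nonzero, so $s>0$. Put

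$$\lambda=\frac{(1-\mu)^2}{b},\qquad w=\mu\sqrt{\frac{2}{\lambda s}},\qquad \vartheta=\frac{\vartheta_m}{1+4b^{-1/6}}.$$

Then $1+ws=(\sqrt\lambda+\mu\sqrt{2s})/\sqrt\lambda$. Substituting this and (12) into (14) gives

$$\Psi(S+w\Gamma)-\Psi(S)\ge\vartheta(\lambda w+2\mu^2).$$

Start at $S=0$ and perform $n=\lceil\delta/2\rceil$ such steps, with weights $w_1,\dots,w_n$. The resulting matrix satisfies

$$\lambda_{\min}(S)\ge\vartheta\lambda\sum_lw_l+2n\vartheta\mu^2-(1+2\kappa)m.$$

As $m,b\to\infty$, we have $\vartheta\to1$ and $2n/m\to\alpha$. So the last two terms have a nonnegative sum from some point on, independently of the plant and input.

Divide $S$ by $\sum_lw_l$ and apply Lemma 7.1(a). This gives $\eta\ge\vartheta(1-\mu)^2/b$. Letting $\mu\downarrow\alpha^{-1/2}$ and using item 1 proves item 2. ■
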